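\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hD}{\hat{D}}
\newcommand{\cn}[1]{\|#1\|_{\infty\to1}}

\title{Fitting Ultrametrics and Tree Metrics with Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a tree to pairwise distances is a basic formulation of hierarchical clustering. In its minimum-disagreement version, one is given distances from $\{1,\dots,L\}$ between $n$ points and seeks an ultrametric that changes as few of them as possible. Efficient differentially private algorithms with near-linear additive error were known for $L=2$, which is correlation clustering. We give one for every $L$. It has a constant approximation ratio and additive error $O(n\log n/\eps^2+n\log L/\eps)$, and it needs only one round in the local model of pure differential privacy. We prove that this error is optimal in that model, and that for constant $\eps$ it is optimal even with a trusted curator. With a curator we also fit general tree metrics and, under approximate privacy, match the ratio of any non-private algorithm for ultrametrics up to a factor $1+\gamma$.
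\end{abstract}

\section{Introduction}

Hierarchical clustering describes a data set at all resolutions at once. A classical way to pose it, known as numerical taxonomy, is to ask for the ultrametric or the tree metric closest to a given table of dissimilarities~\cite{ABF99,AC11,CDK21}. This paper is about solving that problem when the dissimilarities are sensitive.

We measure closeness by the number of pairs on which the tree and the table differ. This objective suits data in which most measurements are right and the others are arbitrary. For ultrametrics it is called \emph{ultrametric violation distance}. Cohen-Addad, Fan, Lee and de Mesmay~\cite{CFLM22} introduced it and gave a constant-factor approximation, Charikar and Gao~\cite{CG24} lowered the factor to $5$, and Kipouridis~\cite{Kip23} obtained a constant factor for tree metrics. With only two distinct distances, the ultrametric problem is correlation clustering on complete graphs~\cite{BBC04}.

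\emph{Differential privacy (DP)} asks that the output distribution barely move when the value of one pair is replaced. We consider its two usual models.

\textbf{Central Privacy.} A trusted curator sees the whole table, and only the output must be private.

\textbf{Local Privacy.} Each point knows its own row and trusts nobody, so everything it sends must already be private~\cite{QYY17}. The most restrictive protocols have one round. The standard one-round method perturbs every pair independently, and it distorts the cuts of a graph by order $n^{3/2}$.

There are $(nL)^{O(n)}$ ultrametrics with values in $[L]=\{1,\dots,L\}$, so the exponential mechanism~\cite{MT07} has additive error $O(n\log(nL)/\eps)$, but it is not efficient. For correlation clustering, Bun, Eli\'a\v{s} and Kulkarni~\cite{BEK21} asked whether its error can be reached in polynomial time. Cohen-Addad, Fan, Lattanzi, Mitrovi\'c, Norouzi-Fard, Parotsidis and Tarnawski~\cite{CFL22} came within logarithmic factors, at a constant approximation ratio, by means of \emph{noised agreement}. The corresponding question for trees has remained open. For unrestricted $L$ we know of no published efficient private algorithm with constant ratio and additive error $o(n^2)$, in either model.

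\paragraph{Our Results and Technical Overview.}
We answer the question, and the answer needs no curator. Throughout, $0<\eps\le1$, $L\ge2$, and $n$ exceeds a sufficiently large constant. All our algorithms run in time polynomial in $n$ and $\log L$.

\begin{theorem}\label{thm:main}
There is an $\eps$-private one-round local protocol that, with probability at least $1-n^{-2}$, returns an ultrametric of cost at most
\[
O(1)\cdot\OPT+O\left(\frac{n\log n}{\eps^2}+\frac{n\log L}{\eps}\right).
\]
\end{theorem}

Section~\ref{sec:alg} describes the protocol, and Sections~\ref{sec:privacy} and~\ref{sec:approx} analyze it. In Section~\ref{sec:lower} we show that both additive terms are necessary, whatever the ratio and the running time.

\begin{theorem}\label{thm:lower}
Let $\eps\ge n^{-1/4}$ and $L\le2^{\sqrt n}$. Every $\eps$-private one-round local protocol has expected cost $\Omega(n\log n/\eps^2+n\log L/\eps)$ on some input with $\OPT=0$. Every central $\eps$-DP algorithm has expected cost $\Omega(n\log(nL)/\eps)$ on some such input.
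\end{theorem}

The ratio in Theorem~\ref{thm:main} is large, and we have not optimized it. A curator can bring it down to the non-private one (Section~\ref{sec:ratio}) and can also handle tree metrics (Section~\ref{sec:trees}).

\begin{theorem}\label{thm:ratio}
Let $\gamma,\delta\in(0,\frac12)$, with $\gamma,\eps,\delta\ge n^{-O(1)}$. There is an $(\eps,\delta)$-DP algorithm that maps the input $D$ to a table $D'$ such that, with probability at least $1-n^{-2}$, all ultrametrics $U$ satisfy
\[
|\cost_{D'}(U)-\cost_D(U)|\le\gamma\cost_D(U)+O\left(\frac{n\log^4n\,\log(nL)}{\gamma^2\eps^2}\right).
\]
In particular, running~\cite{CG24} on $D'$ gives ratio $5+O(\gamma)$ with additive error of the same order.
\end{theorem}

\begin{theorem}\label{thm:tree}
Suppose that $n\ge C\log^2(nL)/\eps^2$ for a large enough constant $C$. There is an $\eps$-DP algorithm that, with probability at least $3/4$, returns a tree metric of cost $O(\OPT_{\mathrm{tree}}+n\log n/\eps^2+n\log L/\eps)$.
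\end{theorem}

For constant $\eps$, the additive errors in Theorems~\ref{thm:main} and~\ref{thm:tree} are thus optimal among all $\eps$-DP algorithms. For small $\eps$ we leave a gap between $1/\eps$ and $1/\eps^2$ in the central model.

Our starting point is the idea of~\cite{CFL22}, which builds on the non-private algorithm of~\cite{CLM21}. Two vertices belong together when their neighborhoods nearly coincide. This test can absorb noise that grows with the size of the neighborhoods, and vertices whose neighborhoods are too small for the noise can be given up at little cost.

A table defines one graph for each of its $L$ thresholds. Treating these graphs separately fails twice: one entry may affect all of them, and one wrong entry may be charged in all of them. We therefore index the tests by neighborhood \emph{size}. For each size $s$ in a geometric sequence, a point releases a threshold at which it has about $s$ neighbors, and a short linear sketch of that neighborhood with noise proportional to $\sqrt s$. The privacy losses form a geometric series, so the whole hierarchy costs only a constant times as much as its smallest size.

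The server estimates a distance as the first threshold at which the two points agree, ignoring any point that agrees with too many others at its current size. The errors charged to a point again form a geometric series, and this gives a constant ratio. The estimates need not form an ultrametric. They are already private, so any non-private algorithm can finish the job.

\paragraph{Discussion of Recent Work.}
Carmel, Das, Kipouridis and Pipis~\cite{CDKP25} use agreement to fit ultrametrics in data streams, without privacy. The idea of keeping one sketch for each geometric neighborhood size is theirs. Their sketches are samples of actual neighbors, which cannot be released, and they feed a top-down recursion. Ours are CountSketches~\cite{CCF02} with noise, in the spirit of private distance estimation~\cite{KKMM13}.

Following~\cite{EKKL20}, efficient private release of all cuts with small relative error and near-linear additive error was achieved in~\cite{EKK26} and sharpened in~\cite{LM26}. For correlation clustering it gives ratio $1.387$ and error $\tilde O(n)$ under central approximate DP~\cite{EKK26}. Releasing one graph per distance in this way accumulates additive error $\tilde O(nL)$, which is vacuous for $L\ge n$. Theorem~\ref{thm:ratio} uses cut release only after reducing the whole table to two graphs on $\tilde O(n)$ vertices. Central lower bounds for correlation clustering appear in~\cite{BEK21,CFL22,Wit}. The main point of Theorem~\ref{thm:lower} is the local bound and the dependence on $L$. Private hierarchical clustering has also been studied under Dasgupta's objective~\cite{IEM23,DGU25}, which does not ask to reproduce distances.

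\section{Preliminaries}\label{sec:prelim}

\paragraph{Tree fitting.}
The input is a table $D:\binom V2\to[L]$ with $|V|=n$, and we set $D(x,x)=0$. For tables $F,F'$, let $\cost_F(F')=\|F-F'\|_0$ be the number of pairs on which they differ. An \emph{ultrametric} is a positive real table with $U(x,y)\le\max(U(x,w),U(w,y))$ for all distinct $x,y,w$. A \emph{tree metric} is the restriction to $V$ of the path metric of a tree with positive edge lengths whose nodes include $V$. We write $\OPT$ and $\OPT_{\mathrm{tree}}$ for the minimum of $\cost_D$ over the two classes.

Any two balls of an ultrametric are nested or disjoint, and an ultrametric takes at most $n-1$ values. Applying the nondecreasing map $t\mapsto\min(L,\max(1,\lceil t\rceil))$ to all pairs preserves the ultrametric inequality and does not increase the cost. So $\OPT$ is attained with values in $[L]$.

\begin{theorem}[\cite{CG24,Kip23}]\label{thm:nonprivate}
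There are a polynomial-time $5$-approximation for $\OPT$ and a polynomial-time $O(1)$-approximation for $\OPT_{\mathrm{tree}}$.
\end{theorem}

If a ratio holds in expectation, the best of $O(\gamma^{-1}\log n)$ runs achieves it up to a factor $1+\gamma$ with probability $1-n^{-4}$.

\paragraph{Differential privacy.}
Two tables, or two rows, are \emph{adjacent} if they differ in one entry. A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in S]\le e^\eps\Pr[M(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$. It is $\eps$-DP if $\delta=0$. In an \emph{$\eps$-private one-round local protocol}, each $x$ sends one message, computed from its row $D(x,\cdot)$, its own coins and public coins. For every value of the public coins, the message must be $(\eps/2)$-DP as a function of the row. A server then computes the output from the messages and the public coins. Each pair lies in two rows, so the transcript is $\eps$-DP.

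We use post-processing, group privacy, basic adaptive composition, and the Laplace mechanism~\cite{DR14}. The last states that adding independent $\Lap(b)$ noise to each coordinate of a function of $\ell_1$-sensitivity $1$ is $(1/b)$-DP. As usual, we assume exact sampling. We also need private quantiles~\cite{MT07,Smi11}.

\begin{fact}\label{fact:quantile}
Consider a list of $t$ integers from a public interval of $R$ integers, a target rank $\rho\in(0,t]$, and $\eps'>0$. There is an algorithm, $\eps'$-DP with respect to replacing one element, whose output $v$ satisfies with probability at least $1-p$
\[
\#\{\text{elements}\le v\}\ge\rho-\Delta,\qquad\#\{\text{elements}<v\}\le\rho+\Delta,\qquad\text{where }\Delta=\tfrac2{\eps'}\ln\tfrac Rp .
\]
\end{fact}
\begin{proof}
Let $\ell(v)$ be the least $\Delta\ge0$ for which the two inequalities hold. It has sensitivity $1$ and vanishes at the $\lceil\rho\rceil$-th smallest element. Sample $v$ with probability proportional to $e^{-\eps'\ell(v)/2}$. This is efficient because $\ell$ is piecewise constant with $O(t)$ pieces.
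\end{proof}

\paragraph{Neighborhoods and scales.}
Let $N_h(x)=\{y\in V:D(x,y)\le h\}$ and $d_h(x)=|N_h(x)|$, so that $x\in N_h(x)$. Given $\beta$ and $s_0$, the \emph{scales} are $s_j=(1+\beta)^js_0$, and $J\ge0$ is the least index with $s_J>n$. Each point will release \emph{thresholds} $q_0(x),\dots,q_J(x)$. We call $x$ \emph{active} at $h\in[L]$ if $q_j(x)\le h$ for some $j$, and we then write $j_h(x)$ for the largest such $j$.

\begin{lemma}\label{lem:thresholds}
Let $0<\beta\le1/12$ and $s_0\ge C_0\log(nL)/(\beta^2\eps)$, where $C_0$ is a large enough constant. Each $x$ can compute thresholds that are $(\eps/8)$-DP in its row so that, with probability at least $1-n^{-4}$, the following hold for all $x\in V$ and $h\in[L]$:
\begin{enumerate}
\item[(i)] if $x$ is not active at $h$, then $d_h(x)<2s_0$;
\item[(ii)] if $x$ is active at $h$ and $j=j_h(x)$, then $s_j\le d_{q_j(x)}(x)\le d_h(x)<s_{j+2}$.
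\end{enumerate}
\end{lemma}
\begin{proof}
Pad the row, including its entry $D(x,x)$, with enough copies of $L+1$. Obtain $q_j=q_j(x)\in\{0,\dots,L+1\}$ from Fact~\ref{fact:quantile} with $\rho=(s_j+s_{j+1})/2$, $p=n^{-7}$ and
\[
\eps_j=\frac{6\ln((L+2)n^7)}{\beta s_j}.
\]
Since $\sum_j1/s_j\le2/(\beta s_0)$, we have $\sum_j\eps_j\le\eps/8$. Consecutive scales differ by at least $1$, so $J\le n$, and all calls succeed with probability at least $1-n^{-4}$.

Here $\Delta=\beta s_j/3$. So at least $s_j$ elements are at most $q_j$, and fewer than $s_{j+1}$ are below $q_j$. In particular $q_J=L+1$. In case (i) we have $h<q_0$, which gives $d_h(x)<s_1\le2s_0$. In case (ii) we have $j<J$ and $q_j\le h<q_{j+1}$, which gives the claim.
\end{proof}

\section{Private Algorithm for Ultrametric Fitting}\label{sec:alg}

The protocol is Algorithm~\ref{alg:main}. Its parameters are as follows.
\begin{itemize}
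\item $\beta=1/2000$ is both the spacing of the scales and the tolerance of the agreement test.
\item $k=\lceil320\ln n\rceil$ is the length of a sketch.
\item $s_0=C_1\left(\log n/\eps^2+\log(nL)/\eps\right)$ is the smallest scale, where $C_1$ is a large constant.
\item $\Phi\in\{0,\pm1\}^{k\times V}$ is a public random matrix with independent columns. Each column has exactly one nonzero entry, whose position and sign are uniform and independent.
\end{itemize}
The \emph{noised sketch} of $x$ at scale $j$ is
\begin{equation}\label{eq:sketch}
Y_j(x)=\Phi\,\mathbf 1_{N_{q_j(x)}(x)}+\xi_j(x),
\end{equation}
where $\xi_j(x)$ has $k$ independent coordinates drawn from $\Lap\big(\frac1{100}\sqrt{s_j/k}\big)$.

\begin{definition}[Noised Agreement at a Threshold]\label{def:agree}
Let $x\ne y$ be active at $h$, with $i=j_h(x)$ and $j=j_h(y)$. They \emph{agree at $h$} if
\[
\|Y_i(x)-Y_j(y)\|_1\le\tfrac18\sqrt{k\max(s_i,s_j)} .
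\]
A point that is not active at $h$ agrees with no point at $h$.
\end{definition}

\begin{algorithm2e}[h]
Each point $x$ computes thresholds by Lemma~\ref{lem:thresholds} and sketches by~\eqref{eq:sketch}, and sends $(q_j(x),Y_j(x))_{j=0}^J$ to the server.\;
Let $A_j(x)$ be the set of points that agree with $x$ at some $h\in[L]$ with $j_h(x)=j$. Call $x$ \emph{crowded} at $h$ if $|A_j(x)|>4s_j$ for $j=j_h(x)$.\;
Let $\hD(x,y)$ be the least $h\in[L]$ at which $x$ and $y$ agree and neither is crowded. If there is none, let $\hD(x,y)=L$.\;
Run the ultrametric algorithm of Theorem~\ref{thm:nonprivate} on $\hD$ and output the result.\;
\caption{One-round private ultrametric fitting}\label{alg:main}
\end{algorithm2e}

Each message consists of $O(\log^2n)$ numbers. The status of a pair at $h$ depends on $h$ only through $j_h(x)$ and $j_h(y)$. So the server only needs to examine $h=1$ and the released thresholds, and it runs in polynomial time. For the same reason, $\hD(x,y)$ is always $1$, $L$, or a threshold of $x$ or of $y$.

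\section{Analysis of Privacy}\label{sec:privacy}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is an $\eps$-private one-round local protocol.
\end{theorem}
\begin{proof}
Fix $\Phi$ and a point $x$. Its thresholds are $(\eps/8)$-DP by Lemma~\ref{lem:thresholds}. Now fix the thresholds. Replacing one entry of the row adds or removes at most one element of each set $N_{q_j(x)}(x)$. The columns of $\Phi$ have $\ell_1$-norm $1$, so $Y_j(x)$ is $(100\sqrt{k/s_j})$-DP. By composition, the sketches together have privacy loss at most
\[
100\sqrt{k/s_0}\,\sum_{j\ge0}(1+\beta)^{-j/2}\le\frac{300}\beta\sqrt{k/s_0}\le\frac\eps4
\]
when $C_1$ is large enough. So the message is $(\eps/2)$-DP. Lines 2--4 use only the messages.
\end{proof}

\section{Analysis of Approximation}\label{sec:approx}

We first show that noised agreement reflects the true neighborhoods at all thresholds simultaneously. The rest of the analysis is deterministic.

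\begin{lemma}\label{lem:sketch}
Let $z\in\{0,\pm1\}^V$ have $m$ nonzero entries. With probability at least $1-2n^{-10}$, we have $\|\Phi z\|_1\le\frac54\sqrt{km}$ and, if $m\ge k$, also $\|\Phi z\|_1\ge\frac14\sqrt{km}$.
\end{lemma}
\begin{proof}
Let $X$ be a coordinate of $\Phi z$ and let $\mu=m/k$. Then $\E X^2=\mu$ and $\E X^4\le\mu+3\mu^2$. Hence $\E|X|\le\sqrt\mu$. If $\mu\ge1$, H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt\mu/2$. So $\E\|\Phi z\|_1$ is at most $\sqrt{km}$, and it is at least $\frac12\sqrt{km}$ when $m\ge k$.

The norm depends on $m$ independent columns, and each can change it by at most $2$. By McDiarmid's inequality, it deviates from its mean by more than $\frac14\sqrt{km}$ with probability at most $2e^{-k/32}$.
\end{proof}

\begin{lemma}\label{lem:agree}
With probability at least $1-n^{-3}$, the conclusions of Lemma~\ref{lem:thresholds} hold, and so do the following. For all $h\in[L]$ and all $x\ne y$ active at $h$, writing $d=\max(d_h(x),d_h(y))$:
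\begin{enumerate}
\item[(a)] if $|N_h(x)\triangle N_h(y)|\le\beta d$, then $x$ and $y$ agree at $h$;
\item[(b)] if $x$ and $y$ agree at $h$, then $|N_h(x)\cap N_h(y)|\ge d/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The thresholds are independent of $\Phi$, so we may fix them and assume that they satisfy Lemma~\ref{lem:thresholds}. Apply Lemma~\ref{lem:sketch} to the difference of indicator vectors for each of the $O(n^4)$ pairs of sketched sets. Also, $\|\xi_j(x)\|_1$ is a sum of $k$ independent exponential variables, so it exceeds twice its mean, which is $0.02\sqrt{ks_j}$, with probability at most $(2/e)^k$. With probability at least $1-n^{-3}$ overall, none of these bounds fails.

Let $i=j_h(x)$, $j=j_h(y)$ and $s=\max(s_i,s_j)$. Let $S\subseteq N_h(x)$ and $S'\subseteq N_h(y)$ be the two sketched sets, and let $m=|S\triangle S'|$. By Lemma~\ref{lem:thresholds}(ii), we have $d\le1.1s$ and $\max(|S|,|S'|)\ge s$, and each of $N_h(x)\setminus S$ and $N_h(y)\setminus S'$ has at most $2.1\beta s$ elements.

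Under the hypothesis of (a) we get $m\le6\beta s$. Therefore
\[
\|Y_i(x)-Y_j(y)\|_1\le\left(\tfrac54\sqrt{6\beta}+0.04\right)\sqrt{ks}<\tfrac18\sqrt{ks}.
\]
For (b), suppose that $m\ge s/2$. Then $m\ge k$, and
\[
\|Y_i(x)-Y_j(y)\|_1\ge\left(\tfrac1{4\sqrt2}-0.04\right)\sqrt{ks}>\tfrac18\sqrt{ks}.
\]
So agreement forces $m<s/2$, and then $|S\cap S'|>s/2\ge d/3$.
\end{proof}

For the rest of the section, assume the event of Lemma~\ref{lem:agree}. Fix an optimal ultrametric $U$ with values in $[L]$. Let $B_h(x)=\{y:U(x,y)\le h\}$, and let $e(x)$ be the number of $y$ with $D(x,y)\ne U(x,y)$. Then
\begin{equation}\label{eq:errors}
\sum_xe(x)=2\,\OPT\qquad\text{and}\qquad|N_h(x)\triangle B_h(x)|\le e(x)\quad\text{for all }h.
\end{equation}

\begin{lemma}\label{lem:under}
The number of pairs with $\hD(x,y)<U(x,y)$ is $O(\OPT)$.
\end{lemma}
\begin{proof}
Take such a pair, with $e(x)\ge e(y)$, and charge it to $x$. Let $h=\hD(x,y)$. Since $h<L$, the two points agree at $h$ and neither is crowded. The balls $B_h(x)$ and $B_h(y)$ are disjoint. So Lemma~\ref{lem:agree}(b) and~\eqref{eq:errors} give
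\[
d_h(x)/3\le|N_h(x)\cap N_h(y)|\le e(x)+e(y)\le2e(x).
\]
Thus $y\in A_j(x)$ for an index $j$ with $s_j\le6e(x)$ and $|A_j(x)|\le4s_j$. The number of pairs charged to $x$ is therefore at most $\sum_{j:s_j\le6e(x)}4s_j=O(e(x)/\beta)$.
\end{proof}

A point with few errors of its own can still be made crowded by other points. The next proof shows that it then lies in a ball with enough errors to pay for all pairs inside that ball.

\begin{lemma}\label{lem:over}
The number of pairs with $\hD(x,y)>U(x,y)$ is $O(\OPT+ns_0)$.
\end{lemma}
\begin{proof}
Take such a pair, and let $h=U(x,y)$ and $Z=B_h(x)=B_h(y)$.

\emph{Case 1: $|Z|<4e(x)/\beta+4s_0$, or the same holds for $y$.} The balls around $x$ are nested, so for each $x$ fewer than $4e(x)/\beta+4s_0$ points $y$ satisfy the first inequality. This case accounts for $O(\OPT+ns_0)$ pairs.

\emph{Case 2: otherwise.} Now $e(x),e(y)\le\beta|Z|/4$ and $|Z|\ge4s_0$. By~\eqref{eq:errors}, both $d_h(x)$ and $d_h(y)$ are at least $|Z|/2\ge2s_0$, so both points are active at $h$. Moreover, $|N_h(x)\triangle N_h(y)|\le\beta|Z|/2\le\beta d_h(x)$, so they agree at $h$. Since $\hD(x,y)>h$, one of them, say $x$, is crowded at $h$.

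Let $j=j_h(x)$, let $h'\in[L]$ be the largest value with $j_{h'}(x)=j$, and let $Z'=B_{h'}(x)\supseteq Z$. We have
\[
|Z'|\le d_{h'}(x)+e(x)<s_{j+2}+\beta|Z'|/4 .
\]
Hence $|Z'|\le2s_j$ and $e(x)\le s_j/12$. Because $x$ is crowded, at least $2s_j$ points $v\in A_j(x)$ lie outside $Z'$.

Each such $v$ agrees with $x$ at some $g\le h'$ with $j_g(x)=j$. So $N_g(v)\cap N_g(x)$ has at least $s_j/3$ elements, and all but $e(x)$ of them lie in $B_g(x)\subseteq Z'$. This gives at least $s_j/4$ points $w\in Z'$ with $D(v,w)\le h'$. But $U(v,w)>h'$ for all $w\in Z'$, as $v\notin Z'$. Therefore
\[
\sum_{w\in Z'}e(w)\ge2s_j\cdot\frac{s_j}4\ge\frac{|Z'|^2}8 .
\]
Call a ball $Z'$ \emph{dirty} if $\sum_{w\in Z'}e(w)\ge|Z'|^2/8$. We have shown that each pair in Case 2 lies in a dirty ball, and hence in a maximal one. Maximal dirty balls are disjoint, so together they contain at most $4\sum_we(w)=8\,\OPT$ pairs.
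\end{proof}

The two lemmas give $\|\hD-U\|_0=O(\OPT+ns_0)$. By the triangle inequality we obtain the following.

\begin{theorem}\label{thm:release}
With probability at least $1-n^{-3}$, we have $\|\hD-D\|_0=O(\OPT+ns_0)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Theorem~\ref{thm:privacy}. Except with probability $n^{-4}$, the output $\hat U$ satisfies $\|\hat U-\hD\|_0\le6\|U-\hD\|_0$. Then $\cost_D(\hat U)\le6\,\OPT+7\|\hD-D\|_0$. Now apply Theorem~\ref{thm:release}, noting that $s_0=O(\log n/\eps^2+\log L/\eps)$.
\end{proof}

\section{Matching the Non-Private Ratio}\label{sec:ratio}

To prove Theorem~\ref{thm:ratio}, we encode the difference between $D$ and $\hD$ by two graphs and release them with the following result.

\begin{theorem}[\cite{LM26}]\label{thm:cuts}
There is a polynomial-time $(\eps,\delta)$-edge-DP algorithm that maps a nonnegatively weighted graph $G$ on $\nu$ vertices to a weighted graph $H$ such that, with probability at least $1-p$, every vertex set $S$ satisfies
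\[
|\mathrm{cut}_G(S)-\mathrm{cut}_H(S)|\le\eta\,\mathrm{cut}_G(S)+O\left(\frac{\nu\log\nu}{\eps\eta}\right),
\]
provided that $\eta,\eps,\delta,p$ are at least inverse polynomial in $\nu$.
\end{theorem}

\paragraph{Few values per point.}
Let $\eta=c_0\gamma/\log n$ for a small constant $c_0$. Compute $\hD$ by Algorithm~\ref{alg:main} with privacy parameter $\eps/4$. Then apply Lemma~\ref{lem:thresholds} a second time, with $\eta$ in place of $\beta$ and smallest scale $s_0'=C_0\log(nL)/(\eta^2\eps)$. These two steps together are $(\eps/2)$-DP. In the accuracy analysis we assume that both succeed.

Let $\Lambda(x)\subseteq[L]$ consist of $1$, $L$, and those thresholds of $x$, from either step, that lie in $[L]$. Then $|\Lambda(x)|=O(\log n/\eta)$, and $\hD(x,y)\in\Lambda(x)\cup\Lambda(y)$. Call a table $F$ \emph{listed} if $F(x,y)\in\Lambda(x)\cup\Lambda(y)\cup\{\bot\}$ for all pairs, where the symbol $\bot$ differs from every number. Let $D^\circ$ be the listed table obtained from $D$ by replacing each entry $D(x,y)\notin\Lambda(x)\cup\Lambda(y)$ by $\bot$.

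\begin{lemma}\label{lem:listed}
Every ultrametric $U$ satisfies
\[
0\le\cost_{D^\circ}(U)-\cost_D(U)\le O(\log n)\cdot\big(\eta\cost_D(U)+ns_0'\big).
\]
\end{lemma}
\begin{proof}
Define $B_h(x)$ and $e(x)$ for this $U$ as in Section~\ref{sec:approx}. The difference counts the pairs with $U(x,y)=D(x,y)=h\notin\Lambda(x)\cup\Lambda(y)$. The open balls of radius $h$ around $x$ and $y$ are disjoint subsets of $Z=B_h(x)=B_h(y)$. One of them, say that of $x$, has at most $|Z|/2$ points. Charge the pair to $(x,h)$. The ball around $x$ at least doubles at each such $h$, so at most $\log_2n$ values are charged for each $x$.

The charge to $(x,h)$ is at most $t=d_h(x)-d_{h-1}(x)$. Consider the second set of thresholds. If $x$ is not active at $h$, then $t<2s_0'$. Otherwise $q_{j_h(x)}(x)\le h-1$, because $h\notin\Lambda(x)$, and Lemma~\ref{lem:thresholds}(ii) gives $t\le3\eta\,d_h(x)$. At least $|Z|/2$ points are at $U$-distance exactly $h$ from $x$, so $|Z|/2\le t+e(x)$. Thus
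\[
t\le3\eta\,(|Z|+e(x))\le3\eta\,(2t+3e(x)),
\]
and so $t\le18\eta\,e(x)$. Summing over $h$ and $x$ proves the lemma.
\end{proof}

\paragraph{From ultrametrics to cuts.}
We use matrices with a row for each $(x,h)$ with $h\in\Lambda(x)$, and a column for each $y\in V$. There are $\nu=O(n\log n/\eta)$ rows and columns in all. Encode a listed table $F$ by a $0/1$ matrix $M_F$ as follows. Each pair with $F(x,y)=h\ne\bot$ contributes a single $1$, in position $((x,h),y)$, where $x$ is an endpoint whose list contains $h$. If both lists do, a fixed order on $V$ decides. Let $Q_U((x,h),y)=\mathbf 1[U(x,y)=h]$. Then
\[
\cost_F(U)=\tbinom n2-\langle M_F,Q_U\rangle .
\]
Write $\cn M$ for the maximum of $u^\top Mv$ over sign vectors $u,v$.

\begin{lemma}\label{lem:norm}
For every real matrix $M$ and every ultrametric $U$, we have $|\langle M,Q_U\rangle|\le O(\log n)\cn M$.
\end{lemma}
\begin{proof}
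Number the points $0,\dots,n-1$ so that every ball of $U$ is an interval. Each row of $Q_U$ is the indicator of a closed ball minus that of an open ball. So $Q_U$ is a signed sum of four matrices of the form $\mathbf 1[y<f(r)]$, where $r$ denotes the row and $f(r)\in\{0,\dots,n\}$.

Split such a matrix according to the most significant bit in which $y$ and $f(r)$ differ. The part for bit $i$ requires that $y$ has a $0$ there, that $f(r)$ has a $1$, and that their higher bits coincide. It has the form $\mathbf 1[a(r)=b(y)]$, where $a$ and $b$ record the higher bits and take two distinct dummy values when bit $i$ is wrong. Finally, give each possible value an independent random sign $\sigma$. Then $\mathbf 1[a(r)=b(y)]=\E[\sigma(a(r))\sigma(b(y))]$, so this matrix has inner product at most $\cn M$ with $M$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $M^+$ and $M^-$ be the positive and negative parts of $M_{D^\circ}-M_{\hD}$. They are bipartite graphs on $\nu$ vertices, each with at most $m=\|D-\hD\|_0$ edges. For fixed $\hD$ and lists, replacing one entry of $D$ changes at most two edges of each. Release both graphs by Theorem~\ref{thm:cuts}, with parameters $(\eps/8,\delta/8)$ and $p=n^{-4}$. By group privacy and composition this is $(\eps/2,\delta)$-DP. All remaining steps are post-processing, so the algorithm is $(\eps,\delta)$-DP.

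The weight between disjoint sets $S,S'$ is $\frac12(\mathrm{cut}(S)+\mathrm{cut}(S')-\mathrm{cut}(S\cup S'))$. Also, $\cn M$ is at most four times the largest absolute value of the sum of a submatrix of $M$. Let $W$ be $M_{\hD}$ plus the difference of the row-by-column blocks of the two released graphs. Since all cuts of $M^\pm$ are at most $m$,
\[
\cn{W-M_{D^\circ}}\le\mathcal E:=O\left(\eta m+\frac{\nu\log n}{\eps\eta}\right).
\]

Let $\mathcal K$ be the convex hull of the matrices $M_F$ over listed tables $F$. It is a product of simplices, one for each pair. The semidefinite relaxation of $\cn\cdot$ is an efficiently computable norm that lies between $\cn\cdot$ and $2\cn\cdot$, by Grothendieck's inequality~\cite{AN06}. Find $X\in\mathcal K$ that minimizes this norm of $X-W$ to within $1$. As $M_{D^\circ}\in\mathcal K$, we get $\cn{X-M_{D^\circ}}\le3\mathcal E+1$. By Lemma~\ref{lem:norm}, the number $\mu_U=\binom n2-\langle X,Q_U\rangle$ is within $O(\mathcal E\log n)$ of $\cost_{D^\circ}(U)$ for every $U$.

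Next, draw a listed table $F$ by sampling each pair independently according to $X$. Then $\cost_F(U)$ is a sum of independent indicators with mean $\mu_U$. It deviates from $\mu_U$ by more than $\eta\mu_U+t$ with probability at most $2e^{-\Omega(\eta t)}$. The matrix $Q_U$ is determined by the tree of balls of $U$ and by recording, for each internal node, which element of $\bigcup_x\Lambda(x)$, if any, is its diameter. So there are $n^{O(n)}$ such matrices. With $t=O(n\log n/\eta)$, the deviation bound holds for all $U$ with probability at least $1-n^{-4}$.

Obtain $D'$ from $F$ by replacing the symbols $\bot$ by distinct integers larger than $L$. This changes the cost of any ultrametric by less than $n$. Combining these estimates with Lemma~\ref{lem:listed},
\[
|\cost_{D'}(U)-\cost_D(U)|\le O(\eta\log n)\,(\cost_D(U)+m)+O\left(ns_0'\log n+\frac{n\log^3n}{\eps\eta^2}\right).
\]
By Theorem~\ref{thm:release}, $m=O(\cost_D(U)+ns_0)$. Substituting $\eta=c_0\gamma/\log n$ finishes the proof.
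\end{proof}

\section{Tree Metrics}\label{sec:trees}

Let $T$ be a tree metric, and let $c$ be any point of its tree, possibly inside an edge. If we root the tree at $c$, then $T(x,y)-T(x,c)-T(y,c)$ is $-2$ times the depth of the lowest common ancestor of $x$ and $y$. It therefore satisfies the ultrametric inequality. Non-private reductions~\cite{ABF99,Kip23} take $c\in V$ and read $T(\cdot,c)$ from one row of the input. We cannot release a row. Instead we choose a central point $c$, so that many different entries witness each distance to it.

The algorithm first releases offsets $r(x)$ using Fact~\ref{fact:quantile}. Let $t=\lceil C_2\log(nL)/\eps\rceil$ for a large constant $C_2$.
\begin{enumerate}
\item Pick $a,b\in V$ independently and uniformly. Release a quantile $\tau\in[-L,L]$ of the list $(D(a,w)-D(b,w))_{w\in V}$, with rank $n/2$ and parameter $\eps/8$. Define, but do not release,
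\[
r_0(w)=\max(D(a,w),\,D(b,w)+\tau).
\]
\item Pick a uniform subset $S\subseteq V$ of size $t$. For each $u\in S$, release a quantile $r_1(u)\in[-2L,L]$ of $(D(u,w)-r_0(w))_{w\in V}$, with rank $0.9n$ and parameter $\eps/(8t)$.
\item For each $x\in V$, release a quantile $r(x)\in[-L,3L]$ of $(D(x,u)-r_1(u))_{u\in S}$, with rank $0.9t$ and parameter $\eps/8$.
\end{enumerate}
Replacing one entry of $D$ changes at most two elements of each list in Steps 1 and 2, and at most two elements in total in Step 3. So each step is $(\eps/4)$-DP given the earlier outputs.

\begin{lemma}\label{lem:offsets}
Assume the hypothesis of Theorem~\ref{thm:tree}, and let $T$ be a tree metric with $\cost_D(T)\le10^{-5}n^2$. With probability at least $0.78$, there are a point $c$ of its tree and a number $\kappa$ such that $r(x)=T(x,c)+\kappa$ for all but $200\cost_D(T)/n$ points $x$.
\end{lemma}
\begin{proof}
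Let $e(x)$ count the entries of row $x$ on which $D$ and $T$ differ. Call $x$ \emph{good} if $e(x)\le n/100$. At most $200\cost_D(T)/n\le0.002n$ points are not good. By Markov's inequality, $e(a),e(b)\le n/200$ except with probability $0.008$. By the choice of $t$ and the hypothesis on $n$, every quantile has rank error at most $5\%$ of the length of its list, except with probability $1/n$. Assume these events.

\emph{The point $c$ is central.} Let $g(w)=T(a,w)-T(b,w)$. At most $0.56n$ points have $g(w)<\tau$, and at most $0.56n$ have $g(w)>\tau$. In particular $|\tau|\le T(a,b)$, so there is a point $c$ on the path from $a$ to $b$ with $T(a,c)-T(b,c)=\tau$. Let $\kappa=T(a,c)$. Every $w$ has $c$ on its path to $a$ or on its path to $b$. Hence
\begin{equation}\label{eq:root}
\max(T(a,w),\,T(b,w)+\tau)=T(w,c)+\kappa .
\end{equation}

A \emph{branch} at a point is a component of the tree with that point removed. Call it \emph{big} if it contains more than $0.8n$ points of $V$. On a branch at $c$ that contains $a$ we have $g<\tau$, and on one that contains $b$ we have $g>\tau$. So neither is big. Now root the tree at a centroid, that is, a point whose branches each contain at most $n/2$ points of $V$. Every big branch contains the centroid, so its complement is a rooted subtree with fewer than $0.2n$ points. The rooted subtrees containing $a$ are nested. So the probability, over $b$, that some big branch misses both $a$ and $b$ is at most $0.2$.

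Outside this event, no branch at $c$ is big. Then for every $x$, the inequality $T(x,w)\le T(x,c)+T(c,w)$ is an equality for at least $0.2n$ points $w$. Call these the \emph{witnesses} of $x$.

\emph{The quantiles are exact.} Suppose that at least $16\%$ of a list equals $v$ and at most $3\%$ exceeds $v$. Then a quantile at rank $90\%$ with rank error at most $5\%$ must equal $v$.

Let $u\in S$ be good. For all but $2\%$ of the points $w$, the entries $D(a,w)$, $D(b,w)$ and $D(u,w)$ match $T$. For these $w$, equation~\eqref{eq:root} gives $D(u,w)-r_0(w)\le T(u,c)-\kappa$, with equality at the witnesses of $u$. Hence $r_1(u)=T(u,c)-\kappa$.

Let $x$ be good. At most $2\%$ of the points $u\in V$ are not good or have $D(x,u)\ne T(x,u)$. The set $S$ is independent of $a,b,\tau$. By Hoeffding's inequality, with probability at least $1-1/n$, for every good $x$ such points make up at most $3\%$ of $S$, while witnesses of $x$ make up at least $19\%$. For all other $u\in S$ we have $D(x,u)-r_1(u)\le T(x,c)+\kappa$, with equality at the witnesses. Hence $r(x)=T(x,c)+\kappa$.
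\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The table $\tilde D(x,y)=D(x,y)-r(x)-r(y)+6L$ has values in $[9L]$. Run Lines 1--3 of Algorithm~\ref{alg:main} on it with parameter $\eps/4$. Add $r(x)+r(y)-6L$ to each entry of the result, clip the entries to $[L]$, and run the tree-metric algorithm of Theorem~\ref{thm:nonprivate}. By composition, the whole algorithm is $\eps$-DP.

If $\OPT_{\mathrm{tree}}>10^{-5}n^2$, then every tree metric is a constant-factor approximation. Otherwise apply Lemma~\ref{lem:offsets} to an optimal $T$. On all but $201\,\OPT_{\mathrm{tree}}$ pairs, $\tilde D(x,y)$ equals
\[
T(x,y)-T(x,c)-T(y,c)-2\kappa+6L,
\]
which satisfies the ultrametric inequality. After rounding as in Section~\ref{sec:prelim}, this is an ultrametric of cost at most $201\,\OPT_{\mathrm{tree}}$ for $\tilde D$. By Theorem~\ref{thm:release}, the table passed to the non-private algorithm differs from $D$ on $O(\OPT_{\mathrm{tree}}+ns_0)$ pairs. The triangle inequality now gives the claim, as in the proof of Theorem~\ref{thm:main}.
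\end{proof}

\section{Lower bound}\label{sec:lower}

Theorem~\ref{thm:lower} follows from the next two lemmas, in which we assume its hypotheses. When $L<16$, the first lemma suffices. All hard inputs are ultrametrics. The bounds therefore also hold for algorithms that output a tree metric or any other table, since replacing the output by a nearest ultrametric at most doubles its cost. The first proof bounds mutual information through privacy, as in~\cite{MMP10}.

\begin{lemma}
Even on ultrametric inputs with values in $\{1,2\}$, the worst-case expected cost is $\Omega(n\log n/\eps^2)$ for $\eps$-private one-round local protocols, and $\Omega(n\log n/\eps)$ for central $\eps$-DP algorithms.
\end{lemma}
\begin{proof}
Let $s=\ln n/(100\eps^2)$ in the local case and $s=\ln n/(100\eps)$ in the central case. Let $K=\lfloor n/s\rfloor$. For large $n$ we have $s\ge32$, $K\ge n^{1/3}$ and $n/K\le2s$. Draw $z\in[K]^V$ uniformly. Set $D(x,y)=1$ if $z_x=z_y$, and $D(x,y)=2$ otherwise.

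\emph{The output carries little information.} Let $I$ be the mutual information between $z$ and the output, in nats. In the central case, compare the output with its distribution on the all-$2$ table. By group privacy, the KL divergence between the two is at most $\eps$ times the number of entries equal to $1$. Hence $I\le\eps\binom n2/K\le\eps ns$.

In the local case, condition on the public coins. The messages are independent given $z$, so $I$ is at most the sum over $x$ of the information between row $x$ and its message. The entries of one row are independent, and each equals $1$ with probability $1/K$. By independence, the information about the row is at most the sum over its entries of the information about that entry given all the others. Fix the others, and let $P_1,P_2$ be the two possible distributions of the message. Using $P_2$ as the reference distribution, this information is at most
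\[
\frac1K\,\mathrm{KL}(P_1\|P_2)\le\frac1K\cdot\frac\eps2\,(e^{\eps/2}-1)\le\frac{\eps^2}{2K}.
\]
Hence $I\le\eps^2ns$. In both cases, $I\le n\ln n/100$.

\emph{A fixed output fits few inputs.} Fix an ultrametric $U$, and let $\mathcal P$ be the partition of $V$ into its balls of radius $1$. Suppose that $\cost_D(U)\le ns/32$. Call $x$ \emph{anchored} if at least $s/2$ points have label $z_x$ and $x$ lies in fewer than $s/4$ disagreeing pairs. The first condition fails for at most $Ks/2\le n/2$ points, and the second for at most $n/4$. So at least $n/4$ points are anchored.

The part of $\mathcal P$ containing an anchored $x$ has more than $s/4$ points with label $z_x$ and fewer than $s/4$ others. Thus $z$ is determined by the set of anchored points, one label for each of the at most $4n/s$ parts larger than $s/4$, and the labels of the unanchored points. It follows that
\[
\Pr_z[\cost_D(U)\le ns/32]\le2^nK^{4n/s+3n/4-n}\le2^nK^{-n/8}\le e^{-n\ln n/30}.
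\]
By Fano's inequality for approximate recovery, the algorithm has cost at most $ns/32$ with probability at most $(I+\ln2)/(n\ln n/30)\le1/2$. Its expected cost is therefore at least $ns/64$.
\end{proof}

\begin{lemma}
If $L\ge16$, every $\eps$-DP algorithm has expected cost $\Omega(n\log L/\eps)$ on some ultrametric input.
\end{lemma}
\begin{proof}
Let $s=\lfloor\ln(L/2)/(2\eps)\rfloor$, so that $1\le s\le n/2$. Form $\lfloor n/(2s)\rfloor$ disjoint groups, each with $s$ \emph{core} points and $s$ \emph{satellites}. There are at least $n/4$ satellites. Set $h_x=1$ for core points, and draw $h_x\in[L]$ independently and uniformly for satellites. Let $D(x,y)=\max(h_x,h_y)$ within a group, and $D(x,y)=L$ for all other pairs. This is an ultrametric.

For a satellite $x$, let $\hat h_x$ be the most frequent output distance between $x$ and the core of its group, with ties broken by a fixed rule. Fix all other labels. Changing $h_x$ changes fewer than $2s$ entries, so group privacy gives
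\[
\Pr[\hat h_x=h_x]=\frac1L\sum_{h\in[L]}\Pr[\hat h_x=h\mid h_x=h]\le\frac{e^{2s\eps}}L\sum_{h\in[L]}\Pr[\hat h_x=h\mid h_x=1]\le\frac12 .
\]
When $\hat h_x\ne h_x$, at least $s/2$ of the pairs between $x$ and its core are wrong. The expected cost is therefore at least $(n/4)(s/4)=\Omega(n\log L/\eps)$.
\end{proof}

\begin{thebibliography}{KKMM13}

\bibitem[ABF+99]{ABF99} R.~Agarwala, V.~Bafna, M.~Farach, M.~Paterson, and M.~Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). \emph{SIAM J. Comput.}, 1999.

\bibitem[AC11]{AC11} N.~Ailon and M.~Charikar. Fitting tree metrics: Hierarchical clustering and phylogeny. \emph{SIAM J. Comput.}, 2011.

\bibitem[AN06]{AN06} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.

\bibitem[BBC04]{BBC04} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 2004.

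\bibitem[BEK21]{BEK21} M.~Bun, M.~Eli\'a\v{s}, and J.~Kulkarni. Differentially private correlation clustering. In \emph{ICML}, 2021.

\bibitem[CCF02]{CCF02} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem[CDK+21]{CDK21} V.~Cohen-Addad, D.~Das, E.~Kipouridis, N.~Parotsidis, and M.~Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In \emph{FOCS}, 2021.

\bibitem[CDKP25]{CDKP25} A.~Carmel, D.~Das, E.~Kipouridis, and E.~Pipis. Fitting tree metrics and ultrametrics in data streams. arXiv:2504.17776, 2025.

\bibitem[CFL+22]{CFL22} V.~Cohen-Addad, C.~Fan, S.~Lattanzi, S.~Mitrovi\'c, A.~Norouzi-Fard, N.~Parotsidis, and J.~Tarnawski. Near-optimal correlation clustering with privacy. arXiv:2203.01440, 2022.

\bibitem[CFLM22]{CFLM22} V.~Cohen-Addad, C.~Fan, E.~Lee, and A.~de~Mesmay. Fitting metrics and ultrametrics with minimum disagreements. In \emph{FOCS}, 2022.

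\bibitem[CG24]{CG24} M.~Charikar and R.~Gao. Improved approximations for ultrametric violation distance. In \emph{SODA}, 2024.

\bibitem[CLM+21]{CLM21} V.~Cohen-Addad, S.~Lattanzi, S.~Mitrovi\'c, A.~Norouzi-Fard, N.~Parotsidis, and J.~Tarnawski. Correlation clustering in constant many parallel rounds. In \emph{ICML}, 2021.

\bibitem[DGU+25]{DGU25} C.~Deng, J.~Gao, J.~Upadhyay, C.~Wang, and S.~Zhou. On the price of differential privacy for hierarchical clustering. arXiv:2504.15580, 2025.

\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.

\bibitem[EKK+26]{EKK26} M.~Eli\'a\v{s}, G.~Kamath, J.~Kulkarni, G.~Z. Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski, H.~Xu, and Z.~Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

\bibitem[EKKL20]{EKKL20} M.~Eli\'a\v{s}, M.~Kapralov, J.~Kulkarni, and Y.~T. Lee. Differentially private release of synthetic graphs. In \emph{SODA}, 2020.

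\bibitem[IEM+23]{IEM23} J.~Imola, A.~Epasto, M.~Mahdian, V.~Cohen-Addad, and V.~Mirrokni. Differentially-private hierarchical clustering with provable approximation guarantees. arXiv:2302.00037, 2023.

\bibitem[Kip23]{Kip23} E.~Kipouridis. Fitting tree metrics with minimum disagreements. arXiv:2307.16066, 2023.

\bibitem[KKMM13]{KKMM13} K.~Kenthapadi, A.~Korolova, I.~Mironov, and N.~Mishra. Privacy via the Johnson--Lindenstrauss transform. \emph{J. Privacy and Confidentiality}, 2013.

\bibitem[LM26]{LM26} C.~Liu and B.~Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

\bibitem[MMP+10]{MMP10} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[QYY+17]{QYY17} Z.~Qin, T.~Yu, Y.~Yang, I.~Khalil, X.~Xiao, and K.~Ren. Generating synthetic decentralized social graphs with local differential privacy. In \emph{CCS}, 2017.

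\bibitem[Smi11]{Smi11} A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. In \emph{STOC}, 2011.

\bibitem[Wit]{Wit} The hardness of private release via witness recovery. Preprint, arXiv:2612.44335.

\end{thebibliography}
\end{document}
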